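# Balancing principle in supervised learning under Markov sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning algorithms generated by a general regularization scheme when the inputs form a Markov chain with relaxation time $\tau$. We extend the error bounds of Lu, Mathé and Pereverzev, and their theorem on the balancing principle, from independent inputs to this setting. The relaxation time may grow with the sample size. Dependence leaves the propagation of the label noise unchanged, but it adds a term to the approximation error, and a lower bound shows that no algorithm avoids this term. This gives the minimax rate in the norm of the hypothesis space for every $\tau$, and the largest $\tau$ at which the rate for independent data persists. For targets in the hypothesis space, balancing in the empirical norm attains this rate without knowing the smoothness, the effective dimension or $\tau$. The same choice is optimal for prediction up to at most a logarithmic factor.

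*Keywords:* supervised learning, balancing principle, Markov sampling, minimax rates

## 1. Introduction

Learning rates of regularized kernel methods depend on the smoothness of the target and on the effective dimension, see Bauer et al. [2] and Caponnetto and De Vito [3]. Lu, Mathé and Pereverzev [1, Thm. 4.9] bound the error of a general regularization scheme in these terms, in three norms. Following Lepskii [4] and De Vito et al. [5], they show in [1, Thm. 5.4] that the balancing principle attains the bounds in the RKHS norm and in the empirical norm.

These results have since been refined. Lin et al. [6] treat non-attainable targets. Mücke [7] observed that balancing in the weaker norm also serves the stronger one. Blanchard et al. [8] adapt to the prediction and RKHS norms at once, up to a factor $\log\log n$, for index functions that are products of a Lipschitz and a sublinear function. Under power-type assumptions, rules without that factor are given by Lin [9] for Tikhonov regularization, and by Nguyen and Mücke [10] for prediction. All these studies assume independent data.

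Markov sampling was considered by Smale and Zhou [11]. For mixing data, Blanchard and Zadorozhnyi [12] bound the error of general schemes with $n$ replaced by an effective sample size. Sun and Lin [13] obtain optimal exponents for Tikhonov regularization, with constants depending on the mixing coefficients. Such a loss is not always necessary. This was shown by Nagaraj et al. [14] in finite dimensions, and by Ziemann and Tu [15] for least squares under hypercontractivity and after a burn-in time. To our knowledge it has remained open how much dependence the rates of [1] tolerate, what the rates are beyond that point, and whether they can be attained adaptively.

We answer these questions in Theorems 4.7, 5.1 and 5.3. For smoothness $t^s$ and effective dimension $\lambda^{-\beta}$, the RKHS rate $n^{-s/(2s+1+\beta)}$ persists if and only if
$$\tau=O(\tau_n),\qquad \tau_n:=n^{\vartheta/(2s+1+\beta)},\qquad \vartheta:=\min\{2s+\beta,\ 2(s+\beta-s\beta),\ 2\}.\tag{1}$$
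For instance, if $s=\beta=1/2$ and $\tau=n^{3/5}$, the rate is still $n^{-1/5}$. Replacing $n$ by $n/\tau$ would give only $n^{-2/25}$. The exponent in (1) tends to zero as $s\to\infty$, so very smooth targets tolerate little dependence.

The results have three limitations. In the prediction norm a logarithmic gap remains when the best parameter is close to $\tau/n$. The lower bound is a worst case over bounded kernels. Finally, the rule needs a bound on the noise level, and for dependent inputs we prove adaptivity only when the regression function lies in the RKHS.

## 2. Setup, notation and the effective sample size

### 2.1. Setup and notation

Let $\mathcal H$ be a separable RKHS on $X$ with norm $\|\cdot\|$ and a measurable kernel, normalized so that $K(x,x)\le1$. Let $\rho$ be a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Given data $z=(x_i,y_i)_{i=1}^n$ with $n\ge4$, put $K_x=K(x,\cdot)$ and
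$$T=\int K_x\otimes K_x\,d\rho_X,\qquad T_x=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad S_x^*y=\frac1n\sum_iy_iK_{x_i}.$$
We assume $T\neq0$. The norms in $L_2(\rho_X)$ and in $L_2(\rho_x)$, where $\rho_x$ is the empirical measure, are $\|f\|_\rho=\|T^{1/2}f\|$ and $\|f\|_{\rho_x}=\|T_x^{1/2}f\|$. We abbreviate
$$\Delta:=T-T_x,\qquad G_\lambda:=(T_x+\lambda)^{-1}.$$
As in [1], $f_\rho$ is assumed to have a best $L_2(\rho_X)$-approximation $f^\dagger\in\mathcal H$. Thus $\int(f_\rho-f^\dagger)(x)K_x\,d\rho_X=0$.

**Assumption 2.1** (Markov sampling). The inputs form a stationary Markov chain with invariant law $\rho_X$ and transition operator $Q$. With $\Pi h:=\int h\,d\rho_X$, there is an integer $1\le\tau\le n$ such that $\|Q^\tau-\Pi\|\le1/2$ on $L_2(\rho_X)$.

We call $m:=n/\tau$ the *effective sample size*. Independent inputs have $\tau=1$. For a reversible chain with absolute spectral gap $g$ one may take $\tau=\lceil1/g\rceil$. Neither reversibility nor uniform ergodicity is required.

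**Assumption 2.2** (outputs). Given the inputs, the $y_i$ are independent with laws $\rho(\cdot|x_i)$. For some $\sigma>0$, the noise $\varepsilon_i=y_i-f_\rho(x_i)$ obeys $\mathbb E[e^{\theta\varepsilon_i}|x_i]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Moreover, $|f_\rho-f^\dagger|\le B$.

The condition $|y|\le M$ from [1] gives $\sigma=M$ and $B=M+\|f^\dagger\|$. If $f_\rho\in\mathcal H$, then $B=0$.

For a confidence level $1-\eta\in(0,1)$ we set $\ell:=\lceil\log(1/\eta)\rceil$. For a random vector $Y$ we write $[Y]_\ell:=(\mathbb E\|Y\|^{2\ell})^{1/(2\ell)}$, and in moment bounds $\ell$ may be any positive integer. By Markov's inequality, $\|Y\|\le C[Y]_\ell$ fails with probability at most $C^{-2\ell}$. This is below any prescribed fraction of $\eta$ if $C$ is large enough.

### 2.2. Bounds for the effective dimension

The effective dimension and its empirical form are
$$\mathcal N(\lambda)=\operatorname{Tr}\big(T(T+\lambda)^{-1}\big),\qquad\mathcal N_x(\lambda)=\operatorname{Tr}(T_xG_\lambda).$$
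Both are non-increasing, while $\lambda\mathcal N(\lambda)$ and $\lambda\mathcal N_x(\lambda)$ are non-decreasing and at most $1$.

**Assumption 2.3** (capacity). We have $\mathcal N\le2\nu$ on $(0,1]$, where $\nu$ is continuous and non-increasing, $\lambda\nu(\lambda)$ is non-decreasing, and $\nu(1)=1$.

This is no restriction, since $\nu=\max\{1,\mathcal N\}$ is admissible. The polynomial and logarithmic cases of [1] correspond to $\nu(\lambda)=\lambda^{-\beta}$ with $0<\beta\le1$, and to $\nu(\lambda)=\log(e/\lambda)$.

## 3. Regularization schemes and source conditions

We consider the approximants $f_z^\lambda=g_\lambda(T_x)S_x^*y$ for $0<\lambda\le1$.

**Definition 3.1.** The family $g_\lambda$ is a *regularization with qualification* $p$ if, for some $\gamma\ge1$,
$$|g_\lambda(t)|\le\frac{\gamma}{t+\lambda},\qquad|1-tg_\lambda(t)|\le\gamma\Big(\frac{\lambda}{t+\lambda}\Big)^p,\qquad0\le t\le1.$$

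Up to constants these are the conditions (5)–(8) of [1]. We fix a finite $p>1/2$ and put $q:=p-1/2$.

**Assumption 3.2** (source condition). We have $f^\dagger=\varphi(T)v$ with $\|v\|\le1$. The index function $\varphi$ is continuous and non-decreasing, vanishes only at $0$, and satisfies
$$\varphi(t)\le c_\varphi(t/\lambda)^q\varphi(\lambda),\qquad0<\lambda\le t\le1.\tag{2}$$

Condition (2) says only that the qualification covers $\sqrt t\,\varphi(t)$. By [1, Lem. 3.4] it holds in both cases of [1, Thm. 4.9]. We need no operator monotonicity, Lipschitz property or factorization of $\varphi$.

Assumptions 2.1–2.3 and 3.2 are in force from now on. Unless stated otherwise, the constants $c,C>0$ depend only on $\gamma$, $p$, $c_\varphi$ and the grid spacing $\mu$ of §5.2.

## 4. Error estimates

We first relate the three norms. Put
$$L(\lambda):=1+\frac{\min\{\ell\nu(\lambda),\ \log^2(2m)\}}{m\lambda}.$$

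**Proposition 4.1.** *Let $\ell/m\le\lambda\le1$. With probability at least $1-\eta/4$,*
$$\|f\|_\rho^2\le16\|f\|_{\rho_x}^2+C\lambda L(\lambda)\|f\|^2\qquad\text{for all }f\in\mathcal H.$$

The lemmas and propositions of this section are proved in the appendix.

The approximation error and the propagated noise will be measured by
$$\mathcal A(\lambda):=\|(\lambda G_\lambda)^qf^\dagger\|,\qquad\mathcal V(\lambda):=\|G_\lambda^{1/2}(S_x^*y-T_xf^\dagger)\|.$$
Here $\mathcal A$ is non-decreasing and $\mathcal V$ is non-increasing. From
$$f^\dagger-f_z^\lambda=\big(I-T_xg_\lambda(T_x)\big)f^\dagger-g_\lambda(T_x)(S_x^*y-T_xf^\dagger)\tag{3}$$
and Definition 3.1 we obtain
$$\|(T_x+\lambda)^{1/2}(f^\dagger-f_z^\lambda)\|\le\gamma\big(\sqrt\lambda\,\mathcal A(\lambda)+\mathcal V(\lambda)\big).\tag{4}$$

### 4.1. Probabilistic estimates

The first tool is a Bernstein-type bound in Hilbert space. Scalar versions are known, see Paulin [16]. The proof adapts the moment expansion for Markov chains used by Naor et al. [17].

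**Lemma 4.2.** *Let $\zeta$ map $X$ into a separable Hilbert space, with $\|\zeta\|\le b$ and $\Pi\|\zeta\|^2\le v^2$. For every interval $I\subset\{1,\dots,n\}$,*
$$\Big[\frac1n\sum_{i\in I}\big(\zeta(x_i)-\Pi\zeta\big)\Big]_\ell\le C\Big(v\sqrt{\frac\ell m}+b\frac\ell m\Big).$$

Comparing $T_x+\lambda$ with $T+\lambda$ as operators costs a logarithm when $\lambda$ is near $1/m$. We compare their inverses on single vectors instead. For Tikhonov regularization and independent data, Mourtada and Rosasco [18] avoid this logarithm by exchangeability. Here we use separated blocks, in the spirit of Yu [19].

Split $\{1,\dots,n\}$ into four consecutive intervals, called *quarters*, each of length at least $\lfloor n/4\rfloor\ge n/7$. This splitting is used only in the proofs.

**Lemma 4.3.** *Let $U\in\mathcal H$ be a function of the inputs in one quarter. For all $\lambda>0$, with $0/0:=0$,*
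$$\bigg[\frac{\|G_\lambda^{1/2}U\|}{\|(T+\lambda)^{-1/2}U\|}\bigg]_\ell\le C\Big(1+\frac{\ell}{m\lambda}\Big).$$

**Lemma 4.4.** *Let $\lambda\ge\ell/m$. For every bounded function $h$,*
$$\Big[G_\lambda^{1/2}\int h(t)K_t\,d(\rho_x-\rho_X)(t)\Big]_\ell\le C\|h\|_\infty\sqrt{\frac{\ell(1+\mathcal N(\lambda))}m}.\tag{5}$$
*Furthermore,*
$$\bigg[\max\Big\{\frac{1+\mathcal N_x(\lambda)}{1+\mathcal N(\lambda)},\frac{1+\mathcal N(\lambda)}{1+\mathcal N_x(\lambda)}\Big\}^{1/2}\bigg]_\ell\le C.\tag{6}$$

The bound (6) carries an estimate of Blanchard and Mücke, see [1, Thm. 2.3] and [8], over to Markov chains.

### 4.2. Error bounds

The effect of dependence is described by the function
$$\mathcal D(\lambda):=\sup_{\lambda\le t\le1}\frac{\varphi(t)}t\sqrt{\frac{\min\{t,\lambda\nu(\lambda)\}}m}.\tag{7}$$

**Proposition 4.5** (approximation error). *For $\ell/m\le\lambda\le1$,*
$$[\mathcal A(\lambda)]_\ell\le C\big(\varphi(\lambda)+\sqrt\ell\,\mathcal D(\lambda)\big).$$

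For the noise we use $\mathcal V\le\mathcal V_0+\mathcal V_1$, where $\mathcal V_0(\lambda)=\|G_\lambda^{1/2}S_x^*\varepsilon\|$ and $\mathcal V_1$ is defined in the same way with $(f_\rho-f^\dagger)(x_i)$ in place of $\varepsilon_i$.

**Proposition 4.6** (propagation error). *With probability at least $1-\eta/4$,*
$$\mathcal V_0(\lambda)\le4\sigma\sqrt{(\mathcal N_x(\lambda)+\ell)/n}\qquad\text{for all }\lambda\ge\ell/n.\tag{8}$$
*If the inputs are independent, there is an absolute constant $C_1$ such that, with probability at least $1-\eta/4$,*
$$\mathcal V_1(\lambda)\le C_1B\sqrt{(\mathcal N_x(\lambda)+\ell)/n}\qquad\text{for all }\lambda\ge\ell/n.\tag{9}$$

The total error is governed by
$$\Phi(\lambda):=\varphi(\lambda)+\mathcal D(\lambda)+\Big(\frac\sigma{\sqrt n}+\frac B{\sqrt m}\Big)\sqrt{\frac{\nu(\lambda)}\lambda}.$$

**Theorem 4.7.** *Let $\ell/m\le\lambda\le1$. With probability at least $1-\eta$, the error $F=f^\dagger-f_z^\lambda$ satisfies*
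$$\|F\|\le C\sqrt\ell\,\Phi(\lambda),\qquad\|F\|_{\rho_x}\le C\sqrt{\ell\lambda}\,\Phi(\lambda),\qquad\|F\|_\rho\le C\sqrt{\ell\lambda L(\lambda)}\,\Phi(\lambda).\tag{10}$$

*Proof.* In (4), bound $\mathcal A$ by Proposition 4.5, $\mathcal V_0$ by (8) and (6), and $\mathcal V_1$ by (5) with $h=f_\rho-f^\dagger$. This gives the first two estimates. Proposition 4.1 then gives the third. □

**Remark 4.8.** For independent inputs we have $m=n$ and $\mathcal D(\lambda)\le\varphi(1)/\sqrt{n\lambda}$, so the last term of $\Phi$ absorbs $\mathcal D$. Take $\nu=\max\{1,\mathcal N\}$. In the range $\mathcal N(\lambda)\le n\lambda$ considered in [1] we have $L(\lambda)\le1+\ell$. Thus, for $\lambda\ge\ell/n$, (10) gives the bounds of [1, Thm. 4.9] for more index functions, with factors $\sqrt\ell,\sqrt\ell,\ell$ in place of $\ell^2,\ell^3,\ell^3$.

## 5. Choice of the regularization parameter

### 5.1. A priori choice and minimax rates

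In this subsection $B=0$, the level $\eta$ is fixed, and constants in the upper bounds may depend on $\eta$. For $a\ge1$ and $a\lambda\le1$, (2) and (7) give $\Phi(a\lambda)\le Ca^{\max\{q,1/2\}}\Phi(\lambda)$. Hence, for $m\ge\ell$, the best parameters in Theorem 4.7 yield errors of order
$$e_{\mathcal H}:=\min_{1/m\le\lambda\le1}\Phi(\lambda),\qquad e_\rho:=\min_{1/m\le\lambda\le1}\sqrt\lambda\,\Phi(\lambda).$$
In the $\rho$-norm there is the additional factor $\sqrt{L}\le C\log(2m)$, which is bounded if the minimizer is at least $\log^2(2m)/m$. The orders $e_{\mathcal H}$ and $e_\rho$ cannot be improved.

**Theorem 5.1.** *Let $K$ be the linear kernel on the unit ball of an infinite-dimensional separable Hilbert space. Let $\varphi$, $\nu$, $\tau$ be as above, and let $0<\sigma\le\sqrt n\,\varphi(1)$. For every learning algorithm $\hat f$ there is a model satisfying Assumptions 2.1–2.3 and 3.2, with $B=0$, a reversible chain and $|\varepsilon_i|\le\sigma$, such that with probability at least $1/7$,*
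$$\|\hat f-f^\dagger\|\ge c\,e_{\mathcal H},\qquad\|\hat f-f^\dagger\|_\rho\ge c\,e_\rho.$$

Here the RKHS norm is infinite outside $\mathcal H$. The proof, given in the appendix, uses at most $n+1$ coordinates, so it also applies to the unit ball of $\mathbb R^{n+1}$.

The term $\mathcal D$ arises because the chain sees too few fresh inputs to locate the eigenvectors of $T$, on which the source condition depends. A related saturation of kernel expansions, for noiseless independent data, was found by Long et al. [20].

**Corollary 5.2.** *Let $\varphi(t)=t^s$ with $0<s\le q$, let $\nu(\lambda)=\lambda^{-\beta}$, and let $\sigma=1$. Put $u=(1-\beta)(\min\{s,1\}-1/2)$. The minimax rate in $\mathcal H$ is*
$$e_{\mathcal H}\asymp n^{-\frac s{2s+1+\beta}}+\begin{cases}m^{-s},&s\le1/2,\\[2pt] m^{-1/2}\,\tau^{-\frac u{2u+1+\beta}}+m^{-1/2-u},&s>1/2.\end{cases}$$
*It has the order for independent inputs if and only if (1) holds.*

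*Condition (1) is also necessary for the rate $n^{-(s+1/2)/(2s+1+\beta)}$ in the $\rho$-norm. It is sufficient if $s>1/2$. For $s\le1/2$ the condition $\tau=O(\tau_n/\log^2n)$ is sufficient.*

*Proof.* If $s\le1/2$, then $\mathcal D\le\varphi$ on $[1/m,1]$. If $s>1/2$, the supremum in (7) is attained at $t=\lambda^{1-\beta}$ for $s\le1$ and at $t=1$ otherwise. Hence $\mathcal D(\lambda)=m^{-1/2}\lambda^u$.

The decreasing term $n^{-1/2}\lambda^{-(1+\beta)/2}$ meets $\varphi$ at $\lambda_1=n^{-1/(2s+1+\beta)}$. For $s>1/2$ it meets $\mathcal D$ at $\lambda_2=\tau^{-1/(2u+1+\beta)}$. For $s\le1/2$ set $\lambda_2=1$.

Up to constants, both minima are attained at $\max\{1/m,\min\{\lambda_1,\lambda_2\}\}$, which gives the formula. They keep their orders for $\tau=1$ exactly when $1/m\lesssim\lambda_1\lesssim\lambda_2$, and this is (1). Under the stated sufficient conditions $m\lambda_1\gtrsim\log^2n$, so $L(\lambda_1)$ is bounded. □

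The same computation applies to $\nu(\lambda)=\log(e/\lambda)$. It shows that the prediction rate $\sqrt{\log n/n}$ of [1, Cor. 5.2] persists for $\tau\le n^a$ whenever $a<\min\{2s,2\}/(2s+1)$.

### 5.2. Adaptive choice

Fix $\mu>1$ and let $\Lambda:=\{\mu^j\ell/n:\ j\ge0\}\cap(0,1]$. With
$$\mathcal S(\lambda):=(4\sigma+C_1B)\sqrt{\frac{\mathcal N_x(\lambda)+\ell}n}$$
we choose
$$\lambda_+:=\max\big\{\lambda\in\Lambda:\ \|f_z^\lambda-f_z^{\lambda'}\|_{\rho_x}\le4\gamma\,\mathcal S(\lambda')\ \text{ for all }\lambda'\in\Lambda,\ \lambda'\le\lambda\big\}.\tag{11}$$
This is the rule (29) of [1] in the empirical norm, with a computable threshold. It involves none of $\varphi$, $\nu$ and $\tau$, and it neither splits nor thins the data.

**Theorem 5.3.** *Suppose that $B=0$, or that the inputs are independent. For each $\lambda\in[\ell/m,1]$, with probability at least $1-\eta$, all three bounds (10) hold for $F=f^\dagger-f_z^{\lambda_+}$.*

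*In particular, for $B=0$, fixed $\eta$ and $m\ge\ell$, the single approximant $f_z^{\lambda_+}$ attains $e_{\mathcal H}$. It also attains $e_\rho$, up to the factor $\sqrt L$ described in §5.1.*

*Proof.* By Proposition 4.6 we have $\mathcal V\le\mathcal S$ on $\Lambda$ with probability at least $1-\eta/2$. We claim that on this event, for every $\lambda_0\in\Lambda$,
$$\|F\|_{\rho_x}+\sqrt{\lambda_0}\,\|F\|\le C\big(\sqrt{\lambda_0}\,\mathcal A(\lambda_0)+\mathcal S(\lambda_0)\big).\tag{12}$$

Suppose first that $\lambda_+\ge\lambda_0$. Then (11), together with (4) at $\lambda_0$, gives the bound for $\|F\|_{\rho_x}$. Let $E$ be the spectral projection of $T_x$ for $[0,\lambda_0]$. We have $\sqrt{\lambda_0}\|(I-E)F\|\le\|F\|_{\rho_x}$. Moreover, (3) gives
$$\|EF\|\le\gamma\|Ef^\dagger\|+\gamma\frac{\mathcal V(\lambda_0)}{\sqrt{\lambda_0}}\le\gamma2^q\mathcal A(\lambda_0)+\gamma\frac{\mathcal S(\lambda_0)}{\sqrt{\lambda_0}}.$$
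This proves (12) in the first case.

Suppose now that $\lambda_+<\lambda_0$. Then the grid point $\mu\lambda_+\le\lambda_0$ fails the test in (11) against some $\lambda'\le\lambda_+$. By (4) and monotonicity,
$$4\gamma\mathcal S(\lambda')<\|f_z^{\mu\lambda_+}-f_z^{\lambda'}\|_{\rho_x}\le2\gamma\big(\sqrt{\mu\lambda_+}\,\mathcal A(\lambda_0)+\mathcal S(\lambda')\big).$$
Hence $\mathcal S(\lambda_+)\le\mathcal S(\lambda')\le\sqrt{\mu\lambda_+}\,\mathcal A(\lambda_0)$. Now (4) at $\lambda_+$ yields
$$\|(T_x+\lambda_+)^{1/2}F\|\le2\gamma\sqrt{\mu\lambda_+}\,\mathcal A(\lambda_0),$$
which again implies (12).

Given $\lambda$, take $\lambda_0\in\Lambda\cap(\lambda/\mu,\lambda]$. Then $\mathcal A(\lambda_0)\le\mathcal A(\lambda)$ and $\mathcal S(\lambda_0)\le\sqrt\mu\,\mathcal S(\lambda)$. Outside an event of probability $\eta/4$, Proposition 4.5 and (6) bound the right side of (12) by $C\sqrt{\ell\lambda}\,\Phi(\lambda)$. Proposition 4.1 completes the proof. □

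For polynomial capacity the outputs may also influence later inputs, as in the autoregression $x_{i+1}=y_i=f^\dagger(x_i)+\varepsilon_i$.

**Corollary 5.4.** *Let $B=0$ and $\nu(\lambda)=\lambda^{-\beta}$. Replace Assumption 2.2 by*
$$\mathbb E\big[e^{\theta\varepsilon_i}\,\big|\,x_1,y_1,\dots,x_{i-1},y_{i-1},x_i\big]\le e^{\theta^2\sigma^2/2},\qquad\theta\in\mathbb R.$$
*In (11) use $\mathcal S(\lambda)=\sigma\sqrt{(\Gamma_x(\lambda)+2t_\lambda)/n}$, where $\Gamma_x(\lambda)=\log\det(I+T_x/\lambda)$ and $t_\lambda=\ell+2+\log_\mu(1/\lambda)$. Then Theorem 5.3 holds, with $C$ depending also on $\beta$.*

*Proof.* The self-normalized inequality of Abbasi-Yadkori [21] states that, for fixed $\lambda,t>0$, the bound $n\mathcal V(\lambda)^2\le\sigma^2(\Gamma_x(\lambda)+2t)$ holds with probability at least $1-e^{-t}$. Since $\sum_{\lambda\in\Lambda}e^{-t_\lambda}\le\eta/4$ and $\mathcal S$ is non-increasing, (12) follows as before.

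Propositions 4.1 and 4.5 involve only the inputs, so they remain valid. Finally, $\Gamma_x(\lambda/\mu)\le\mu\Gamma_x(\lambda)$ and $\Gamma_x(\lambda)\le1+\int_\lambda^1\mathcal N_x(t)\,dt/t$. By (6) and Minkowski's inequality, $[\Gamma_x(\lambda)^{1/2}]_\ell^2\le C\lambda^{-\beta}$. Also $t_{\lambda/\mu}\le C\ell\lambda^{-\beta}$. These estimates give the required bound for $\mathcal S(\lambda_0)$. □

## 6. Appendix

Assumption 2.1 implies
$$\|Q^k-\Pi\|\le2^{-\lfloor k/\tau\rfloor},\qquad\sum_{k\ge0}\|Q^k-\Pi\|\le2\tau.\tag{13}$$
Working coordinatewise, the same bounds hold for functions with values in a Hilbert space.

Let $A$ and $A'$ be Hilbert space valued functions of $(x_i)_{i\le j}$ and of $(x_i)_{i\ge j+k}$, respectively. With $a(x)=\mathbb E[A'|x_{j+k}=x]$, the Markov property gives $\mathbb E[A'|x_1,\dots,x_j]=(Q^ka)(x_j)$. Therefore
$$|\mathbb E\langle A,A'\rangle-\langle\mathbb EA,\mathbb EA'\rangle|\le2^{-\lfloor k/\tau\rfloor}[A]_1[A']_1.\tag{14}$$

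**Proof of Lemma 4.2.** The claim is trivial for $\ell>n$, so let $\ell\le n$. After doubling $b$ we may assume $\Pi\zeta=0$.

Put $r=2\ell$. Expand $\|\sum_{i\in I}\zeta(x_i)\|^r$ as a sum, over $r$-tuples of indices, of products of $\ell$ scalar products. Fix a tuple, sort it as $j_1\le\dots\le j_r$, and put $k_a=j_{a+1}-j_a$. Each sorted tuple comes from at most $r!$ tuples.

Go through the $r$ vectors from the last time to the first. The first member met of each scalar product is tensored on, and the second is contracted against it. By the Markov property, the expectation of the product is
$$\Pi M_1Q^{k_1}M_2\cdots Q^{k_{r-1}}M_r\Pi\,1.$$
Here $M_a$ acts pointwise on tensor-valued functions, by a map that is linear in $\zeta(x)$ and has norm at most $\|\zeta(x)\|$. Thus
$$\|M_a\|\le b,\qquad\|M_a\Pi\|\le v,\qquad\|\Pi M_a\|\le v,\qquad\Pi M_a\Pi=0.$$

Write each $Q^{k}$ as $\Pi+(Q^k-\Pi)$, which produces $2^{r-1}$ terms. In each term the factors $\Pi$ cut $M_1,\dots,M_r$ into some number $d$ of groups. The term vanishes if a group has only one member. Otherwise $d\le\ell$, and its modulus is at most $v^{2d}b^{r-2d}\prod\|Q^{k_a}-\Pi\|$, where the product runs over the $r-d$ gaps inside the groups.

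By (13), summing over these gaps gives at most $(2\tau)^{r-d}$. The first times of the groups can be chosen in at most $\binom{n+d-1}d\le(2n)^d/d!$ ways. Since $r!/d!\le r^{r-d}$, we find
$$\mathbb E\Big\|\sum_{i\in I}\zeta(x_i)\Big\|^r\le2^r\max_{d\le\ell}(4n\tau rv^2)^d(2\tau rb)^{r-2d}\le\big(4\max\{v\sqrt{n\tau r},\ \tau rb\}\big)^r.$$
Take the $r$-th root and divide by $n$. □

**Proof of Lemma 4.3.** Choose a quarter $J$ separated from the given one by at least one full quarter. Let $T_J=|J|^{-1}\sum_{i\in J}K_{x_i}\otimes K_{x_i}$ and $\Delta_J=T-T_J$. Then $G_\lambda\preceq7(T_J+\lambda)^{-1}$.

By homogeneity we may assume $\|(T+\lambda)^{-1/2}U\|\in\{0,1\}$. Put $u=(T+\lambda)^{-1}U$, so that $\|u\|_\rho\le1$ and $\|u\|\le\lambda^{-1/2}$. Since $U=(T_J+\lambda)u+\Delta_Ju$,
$$\langle U,(T_J+\lambda)^{-1}U\rangle=\langle u,(T+\lambda)u\rangle+\langle u,\Delta_Ju\rangle+\|(T_J+\lambda)^{-1/2}\Delta_Ju\|^2\le\Big(1+\frac{\|\Delta_Ju\|}{\sqrt\lambda}\Big)^2.$$
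It therefore suffices to show that
$$[\Delta_Ju]_\ell\le C\Big(\sqrt{\frac\ell m}+\frac\ell{m\sqrt\lambda}\Big).\tag{15}$$

If $u$ is replaced by a copy $u'$ independent of the chain, (15) follows from Lemma 4.2, applied conditionally on $u'$ with $\zeta(x)=u'(x)K_x$. To return to $u$, write
$$\|\Delta_Ju\|^{2\ell}=\big\langle(\Delta_J^2)^{\otimes\ell},(u\otimes u)^{\otimes\ell}\big\rangle_{\rm HS}.$$
The two factors have norms at most $4^\ell$ and $\lambda^{-\ell}$, and they depend on inputs at distance at least $n/7$. By (14),
$$\mathbb E\|\Delta_Ju\|^{2\ell}\le\mathbb E\|\Delta_Ju'\|^{2\ell}+2^{1-m/7}(4/\lambda)^\ell.$$
The $2\ell$-th root of the last term is at most $C\,2^{-m/(14\ell)}\lambda^{-1/2}\le C\ell/(m\sqrt\lambda)$. This proves (15). □

**Proof of Lemma 4.4.** Write the integral in (5) as the sum of the centered contributions $U_I$ of the four quarters. Apply Lemma 4.2 to $\zeta(x)=h(x)(T+\lambda)^{-1/2}K_x$, with $v^2=\|h\|_\infty^2\mathcal N(\lambda)$ and $b=\|h\|_\infty\lambda^{-1/2}$. This gives
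$$[(T+\lambda)^{-1/2}U_I]_{2\ell}\le C\|h\|_\infty\sqrt{\ell(1+\mathcal N(\lambda))/m}.$$
Lemma 4.3 with $2\ell$ and the Cauchy–Schwarz inequality yield (5).

For (6) put $a=(1+\mathcal N(\lambda))^{1/2}$, $a_x=(1+\mathcal N_x(\lambda))^{1/2}$ and $Z=\Delta(T+\lambda)^{-1}$. The resolvent identity gives
$$a^2-a_x^2=\operatorname{Tr}\big((I-G_\lambda T_x)Z\big).$$
Since $\|G_\lambda T_x\|_{\rm HS}\le a_x$, we get $|a^2-a_x^2|\le a_xY$ with $Y=|\operatorname{Tr}Z|+\|Z\|_{\rm HS}$. Hence $\max\{a/a_x,a_x/a\}\le1+Y/a$. Lemma 4.2 applies to both parts of $Y$ with $v^2=\mathcal N(\lambda)/\lambda$ and $b=1/\lambda$, and it gives $[Y]_\ell\le Ca$. □

**Proof of Proposition 4.1.** We prove the bound with each entry of the minimum in $L$ separately.

For the first entry we argue as in [1, Prop. 4.1]. With $\Psi=\|(T+\lambda)^{-1/2}\Delta\|_{\rm HS}$,
$$\|f\|_\rho^2-\|f\|_{\rho_x}^2\le\Psi\,\|(T+\lambda)^{1/2}f\|\,\|f\|\le\tfrac12\|f\|_\rho^2+\tfrac12(\lambda+\Psi^2)\|f\|^2.$$
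Lemma 4.2 gives $[\Psi]_\ell\le C\sqrt{\ell\nu(\lambda)/m}$, as required.

For the second entry we use the PAC-Bayesian margin argument of Langford and Shawe-Taylor [22]; see Oliveira [23] for PAC-Bayesian lower bounds on covariance matrices. For $h:X\to[0,1]$ put
$$Y(h)=m\Big(\frac12\int h\,d\rho_X-\int h\,d\rho_x\Big).$$
Lemma 4.2 with $v^2=\Pi h$ and the arithmetic–geometric mean inequality show that $\mathbb P(Y(h)>Ck)\le e^{-2k}$ for all integers $k\ge1$. Thus $\mathbb Ee^{cY(h)}\le C$.

Let $(e_j)$ be an orthonormal basis of $\mathcal H$ and let $g=(g_j)$ be independent standard normal variables, independent of the data. For each $x$, the variable $W_g(x)=\sum_jg_je_j(x)$ is centered normal with variance at most $1$. Put $h_g=\mathbf 1\{|W_g|>b\}$ with $b^2=8\log(2m)$.

By Fubini's theorem and Markov's inequality, $\mathbb E_ge^{cY(h_g)}\le Ce^\ell$ with probability at least $1-\eta/4$. Shifting $g$ by the coordinates of $v\in\mathcal H$ costs relative entropy $\|v\|^2/2$. On that event, the Donsker–Varadhan inequality therefore gives
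$$\mathbb E_gY(h_{g+v})\le C(\|v\|^2+\ell)\qquad\text{for all }v\in\mathcal H.$$
By symmetry and the normal tail bound,
$$\tfrac12\mathbf 1\{|v(x)|>b\}\le\mathbb E_gh_{g+v}(x)\le\mathbf 1\{|v(x)|>b/2\}+1/m.$$
For $\|f\|=1$ and $v=bf/t$ it follows that
$$\rho_X(|f|>t)\le4\rho_x(|f|>t/2)+C(b^2t^{-2}+\ell)/m.$$
Integrate this against $2t\,dt$ over $[m^{-1/2},1]$. Since $|f|\le1$, we obtain
$$\|f\|_\rho^2\le16\|f\|_{\rho_x}^2+C\big(\log^2(2m)+\ell\big)/m.$$
As $\ell/m\le\lambda$, the claim follows. □

**Proof of Proposition 4.5.** Put $\widehat R_\lambda=\lambda G_\lambda$ and $R_\lambda=\lambda(T+\lambda)^{-1}$. By (2), $\|R_\lambda^qf^\dagger\|\le C\varphi(\lambda)$. For an integer $k>a>0$, Euler's beta integral gives
$$\Big(\frac\lambda{\lambda+t}\Big)^a=\int_1^\infty\Big(\frac{v\lambda}{v\lambda+t}\Big)^kd\chi_{a,k}(v),\qquad t\ge0,\tag{16}$$
where $\chi_{a,k}$ is the probability measure with density proportional to $(v-1)^{k-a-1}v^{-k}$.

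*The case $q\le1/2$.* Lemma 4.3 with $U=f^\dagger$ gives $[\widehat R_{v\lambda}^{1/2}f^\dagger]_\ell^2\le C\langle f^\dagger,R_{v\lambda}f^\dagger\rangle$ for $v\ge1$. This settles $q=1/2$. For $q<1/2$, use (16) with $a=2q$ and $k=1$. Minkowski's inequality yields
$$[\mathcal A(\lambda)]_\ell^2\le C\langle f^\dagger,R_\lambda^{2q}f^\dagger\rangle\le C\varphi(\lambda)^2.$$

*The case $q>1/2$.* Fix $k=\lfloor q\rfloor+1$ and let $\lambda'=v\lambda$ with $v\ge1$. From $\widehat R_{\lambda'}-R_{\lambda'}=G_{\lambda'}\Delta R_{\lambda'}$ we obtain
$$\widehat R_{\lambda'}^k-R_{\lambda'}^k=\sum_{j=1}^k\widehat R_{\lambda'}^{k-j}G_{\lambda'}\Delta R_{\lambda'}^j.\tag{17}$$
Let $f\in\mathcal H$ be deterministic and $u=R_{\lambda'}^jf$. We bound $G_{\lambda'}\Delta u$ in two ways. Lemma 4.2 with $\zeta(x)=u(x)K_x$ gives
$$[G_{\lambda'}\Delta u]_\ell\le\frac C{\lambda'}\sqrt{\frac\ell m}\,\|(T+\lambda')^{1/2}u\|\le C\sqrt{\frac\ell m}\,\|(T+\lambda)^{-1/2}f\|.$$
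The bound (5) with $h=u$, together with $1+\mathcal N(\lambda')\le3\nu(\lambda)$, gives
$$[G_{\lambda'}\Delta u]_\ell\le C\sqrt{\frac{\ell\nu(\lambda)}{m\lambda'}}\,\|u\|\le C\sqrt{\frac{v\ell\lambda\nu(\lambda)}m}\,\|(T+\lambda)^{-1}f\|.$$
Apply the first bound to the spectral component of $f^\dagger$ on which $T+\lambda\le\lambda\nu(\lambda)$, and the second to the rest. Then (17) yields
$$[(\widehat R_{v\lambda}^k-R_{v\lambda}^k)f^\dagger]_\ell\le C\sqrt{v\ell}\,\|w(T)f^\dagger\|,\qquad w(t):=\frac1{t+\lambda}\sqrt{\frac{\min\{t+\lambda,\lambda\nu(\lambda)\}}m}.$$
Since $q>1/2$, the integral $\int\sqrt v\,d\chi_{q,k}$ is finite. Hence (16) gives
$$[\mathcal A(\lambda)]_\ell\le\|R_\lambda^qf^\dagger\|+C\sqrt\ell\,\sup_{0\le t\le1}w(t)\varphi(t).$$
For $t\ge\lambda$ we have $w(t)\varphi(t)\le\mathcal D(\lambda)$. For $t\le\lambda$ we have $\sqrt\ell\,w(t)\varphi(t)\le\sqrt{\ell/(m\lambda)}\,\varphi(\lambda)\le\varphi(\lambda)$. □

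**Proof of Proposition 4.6.** Condition on the inputs. Then $n\mathcal V_0(\lambda)^2$ is a non-negative quadratic form in $\varepsilon$, whose matrix has trace $\mathcal N_x(\lambda)$ and norm at most $1$. By Hsu et al. [24], it exceeds $\sigma^2(2\mathcal N_x(\lambda)+3t)$ with probability at most $e^{-t}$.

For $k\ge0$, apply this with $t=2^k+\ell+1$ at the smallest $\lambda\ge\ell/n$ satisfying $\mathcal N_x(\lambda)\le2^k$. The failure probabilities sum to less than $\eta/4$. For any $\lambda\ge\ell/n$, take the smallest $k$ with $\mathcal N_x(\lambda)\le2^k$. By monotonicity,
$$n\mathcal V_0(\lambda)^2\le\sigma^2(5\cdot2^k+3\ell+3)\le\sigma^2\big(10\mathcal N_x(\lambda)+11\ell\big).$$
This proves (8).

For (9) we use Talagrand's inequality, see Bousquet [25]. It concerns independent centered vectors with $\|\zeta_i\|\le b$ and $\sum_i\mathbb E\langle f,\zeta_i\rangle^2\le v^2\|f\|^2$ for all $f$. It states that, with probability at least $1-e^{-t}$,
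$$\Big\|\sum_i\zeta_i\Big\|\le C\Big(\mathbb E\Big\|\sum_i\zeta_i\Big\|+v\sqrt t+bt\Big).$$
For the vectors $U_I$ from the proof of (5), with $h=f_\rho-f^\dagger$, it gives
$$\|(T+\lambda)^{-1/2}U_I\|\le CB\Big(\sqrt{\frac{\mathcal N(\lambda)+t}n}+\frac t{n\sqrt\lambda}\Big).\tag{18}$$

Let $\lambda_0=\ell/n$. Define $\lambda_j$ by $\mathcal N(\lambda_j)+\ell=2^{-j}(\mathcal N(\lambda_0)+\ell)$ for all $j=0,\dots,J$ for which the right side exceeds $\ell$. Since $\lambda(\mathcal N(\lambda)+\ell)$ increases, $\lambda_j\ge2^j\lambda_0$. Therefore
$$\ell_j:=2^{\min\{j,J-j\}}\ell\le\min\{n\lambda_j,\ \mathcal N(\lambda_j)+\ell\}.$$
Use (18) with $t=\ell_j+C$, and use Lemma 4.3 and (6) with $\ell_j$ and $m=n$. Outside an event of probability $e^{-\ell_j}/12$,
$$n\mathcal V_1(\lambda_j)^2\le CB^2(\mathcal N(\lambda_j)+\ell),\qquad\mathcal N(\lambda_j)+\ell\le C(\mathcal N_x(\lambda_j)+\ell).$$
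Since $\sum_je^{-\ell_j}\le3e^{-\ell}$, these bounds hold for all $j$ with probability at least $1-\eta/4$.

For $\lambda_j\le\lambda\le\lambda_{j+1}$, (9) follows from monotonicity and $\mathcal N(\lambda_j)+\ell=2(\mathcal N(\lambda_{j+1})+\ell)$. For $\lambda\ge\lambda_J$ it follows from $\mathcal N(\lambda_J)+\ell\le2\ell$. □

**Proof of Theorem 5.1.** We use Assouad's method, see Tsybakov [26], and let the marginal vary together with the target. Identify $\mathcal H$ with the underlying Hilbert space, and fix orthonormal vectors $e_0,e_1,\dots$

*Step 1: sampling and noise.* The chain starts from $\rho_X$. At each step it draws a fresh point from $\rho_X$ with probability $1/\tau$, and otherwise stays where it is. Slowly moving chains also underlie the lower bounds in [14]. This chain is reversible, and $\|Q^\tau-\Pi\|\le(1-1/\tau)^\tau\le1/2$. The expected number of draws, including the first, is at most $2m$.

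The noise has density $\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$. The derivative of the square root of this density has $L_2$-norm $\pi/(2\sigma)$.

Let $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. It dominates total variation, and its square is subadditive over products. Consider two models $(\rho_X,f)$ and $(\rho_X',f')$. First change the target, conditioning on the inputs. Then change the marginal, conditioning on the times of the draws. For the laws $P,P'$ of the data this gives
$$\operatorname{TV}(P,P')\le\frac{\pi\sqrt n}{2\sigma}\|f-f'\|_\rho+\sqrt{2m}\,H(\rho_X,\rho_X').\tag{19}$$

*Step 2: reduction.* Fix $\lambda\in[1/m,1]$ and put
$$S(\lambda)=\sigma\sqrt{\frac{\nu(\lambda)}{n\lambda}},\qquad\xi_0=\frac\sigma{4\pi\sqrt{n\lambda}}.$$
We construct models indexed by $\omega\in\{\pm1\}^d$, where $\nu(\lambda)/2\le d\le\nu(\lambda)$, with three properties:

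- the targets satisfy $f_\omega(e_j)=\xi\omega_j$ for $j=1,\dots,d$;
- each of these points $e_j$ has mass at least $\lambda/256$;
- changing one sign moves the law of the data by at most $1/2$ in total variation.

Let $N$ count the indices $j$ with $\operatorname{sign}\hat f(e_j)\ne\omega_j$. By the third property, $\mathbb EN\ge d/4$ for some $\omega$. Since $N\le d$, we get $\mathbb P(N\ge d/8)\ge1/7$. On this event,
$$\|\hat f-f_\omega\|\ge c\,\xi\sqrt d,\qquad\|\hat f-f_\omega\|_\rho\ge c\sqrt\lambda\,\xi\sqrt d.\tag{20}$$

*Step 3: the term $\varphi$.* Let $d=\lfloor\nu(\lambda)\rfloor$. Give mass $\lambda$ to each of $e_1,\dots,e_d$, and the remaining mass to $0$. Then
$$\mathcal N(\lambda')\le d\min\{1,\lambda/\lambda'\}\le\nu(\lambda'),\qquad0<\lambda'\le1,$$
by the monotonicity properties of $\nu$. Take $f_\omega=\xi\sum_j\omega_je_j$ with $\xi=\min\{\varphi(\lambda)/\sqrt d,\xi_0\}$. The source condition holds, and for neighboring $\omega$ the right side of (19) is at most $1/4$. Hence (20) holds with
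$$\xi\sqrt d\ge c\min\{\varphi(\lambda),S(\lambda)\}.\tag{21}$$

*Step 4: the term $\mathcal D$.* Let $t$ attain the supremum in (7). Put
$$a=\min\{t,\lambda\nu(\lambda)\},\qquad k=\lfloor\min\{\nu(\lambda),ma\}\rfloor,\qquad d_0=\lfloor\nu(\lambda)/k\rfloor,\qquad d=kd_0.$$
Since $a\ge\lambda\ge1/m$, we have $k\ge1$. With $c_0=1/256$ put
$$\alpha=c_0\lambda,\qquad\alpha'=c_0a/k\le2\alpha,\qquad\delta=\sqrt{k/(ma)}\le1,\qquad\theta=\frac{\alpha'\delta}{t/2-\alpha-\alpha'}.$$
The last denominator lies in $[t/4,t/2]$. Thus
$$\frac{2c_0}t\sqrt{\frac am}\le\theta\sqrt k\le\frac{4c_0}t\sqrt{\frac am}\le1.\tag{22}$$

Partition $\{1,\dots,d\}$ into blocks $I_1,\dots,I_k$ of size $d_0$, and let $u_i=d_0^{-1/2}\sum_{j\in I_i}\omega_je_j$. The marginal assigns

- mass $\alpha$ to each of $e_1,\dots,e_d$;
- mass $\alpha'(1\pm\delta)$ to $(e_0\pm u_i)/\sqrt2$, for $i=1,\dots,k$;
- mass $p_0=t/2-k\alpha'(1+\delta\theta)\ge0$ to $e_0$.

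These masses sum to at most $1/2+3c_0$, and the remainder is placed at $0$. The covariance operator is
$$T=(p_0+k\alpha')\,e_0\otimes e_0+\alpha\sum_{j=1}^de_j\otimes e_j+\alpha'\sum_{i=1}^k\big(u_i\otimes u_i+\delta\,e_0\otimes u_i+\delta\,u_i\otimes e_0\big).$$
It has rank at most $d+1$, and its compression to $e_0^\perp$ has norm at most $\alpha+\alpha'\le\lambda$. By interlacing, all its eigenvalues except the largest are at most $\lambda$. As in Step 3, $\mathcal N\le1+\nu\le2\nu$.

By the choice of $\theta$ and $p_0$, the vector $v_\omega=e_0+\theta\sum_iu_i$ satisfies $Tv_\omega=(t/2)v_\omega$. By (22), $\|v_\omega\|^2\le2$. Hence $f_\omega=bv_\omega$ obeys the source condition for $0<b\le\varphi(t/2)/2$. Moreover, $f_\omega(e_j)=\xi\omega_j$ with $\xi\sqrt d=b\theta\sqrt k$.

Now change one sign $\omega_j$. If $d_0=1$, two masses are interchanged, so $H^2(\rho_X,\rho_X')\le4\alpha'\delta^2$. If $d_0>1$, then $k=\lfloor ma\rfloor$ and $\delta^2\ge1/2$. In that case a total mass $2\alpha'$ is moved, so $H^2\le4\alpha'\le8\alpha'\delta^2$. Since $\alpha'\delta^2=c_0/m$, the second term of (19) is at most $1/4$ in both cases.

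The target changes by $\pm2\xi e_j$, and $\|e_j\|_\rho^2\le\lambda$. So the first term of (19) is at most $1/4$ if $\xi\le\xi_0$. Take the largest $b$ satisfying both constraints. By (2) and (22), (20) holds with
$$\xi\sqrt d\ge c\min\{\mathcal D(\lambda),S(\lambda)\}.\tag{23}$$

For $\lambda=1/m$ the constraint $\xi\le\xi_0$ can be dropped. Indeed, the two laws agree on the event that no input has a non-zero $j$-th coordinate. Under either law, the complement of this event has probability at most $2m(\alpha+2\alpha')\le10c_0<1/2$. In this case (20) holds with
$$\xi\sqrt d\ge c\,\mathcal D(1/m).\tag{24}$$

*Step 5: choice of $\lambda$.* Taking $t=1/m$ in (7) shows that $\mathcal D(1/m)\ge\varphi(1/m)$. If $S\le\varphi+\mathcal D$ at $\lambda=1/m$, then $\Phi(1/m)\le4\mathcal D(1/m)$, and we use (24).

Otherwise, continuity and $S(1)\le\varphi(1)$ provide $\lambda\in[1/m,1]$ with $S(\lambda)=\varphi(\lambda)+\mathcal D(\lambda)$. We then use (21) or (23), according to whether $\varphi(\lambda)$ or $\mathcal D(\lambda)$ is larger.

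In every case $\xi\sqrt d\ge c\,\Phi(\lambda)$ for some $\lambda\in[1/m,1]$, and (20) proves both assertions. □
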